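# Locally Minimax Inference of Link Delay Variance From End-to-End Multicast Measurements

Claude

*Autonomous unpublished manuscript*

***Abstract*—Duffield and Lo Presti inferred the delay variance of each link of a multicast tree from end-to-end delay covariances, and found the best way to weight those covariances. We determine the best asymptotic accuracy available to any estimator, in the local minimax sense, and construct an estimator that attains it. The tree is fixed and the number of probes grows. Delays are independent across links and probes, nonnegative, and of finite fourth moment. Their distributions are otherwise arbitrary, and packets may be lost. When all link variances are positive, the tree need not be known, and covariance estimators miss the optimum on at least one link. When links are idle with positive probability and otherwise have a delay density, the gain can be arbitrarily large.**

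***Index Terms*—End-to-end measurement, Laplace transform, local asymptotic minimax, multicast, packet delay.**

## I. Introduction

### A. Background and Motivation

The copies of a multicast packet share their delay up to the node at which their paths separate. Duffield and Lo Presti [6] used this fact to measure links that cannot be monitored directly. If link delays are independent, the delay covariance of two receivers equals the delay variance of their common path. Differences of covariances therefore estimate link variances.

The main estimation results of [6], Theorems 1–4 there, identify the combination of sample covariances with the smallest asymptotic variance. They do not compare it with estimators that use the data in other ways. The comparison matters, because the error of a covariance estimator on a quiet link grows with the variance of the neighboring links. The simulations in [6] identify a wide spread of link variances as a principal cause of inaccuracy. We ask how much of this error is unavoidable.

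### B. Contribution

Consider two receivers with end-to-end delays $X_1,X_2$, and let $L(u,v)=\mathrm E e^{-uX_1-vX_2}$. Independence makes $L$ a product of a function of $u$, a function of $v$, and a function of $u+v$. Hence

$$\log\frac{L(u,0)\,L(2u,u)\,L(0,2u)}{L(0,u)\,L(u,2u)\,L(2u,0)}=0. \tag{1}$$

The empirical version of the left side is pure sampling error. It is generally correlated with the error of a sample covariance, so part of that error can be removed by regression. We prove that relations of this kind remove all the error that can be removed. Under the independence and fourth-moment assumptions of [6], recalled in Section II, we obtain the following results.

1) An explicit estimator of all link variances is asymptotically normal, with a covariance matrix $\Sigma$ given by a projection formula. Its risk bound holds locally uniformly, and no estimator has smaller local asymptotic minimax risk (Section III). No density, support condition, or further moment is required, and loss is allowed.

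2) On every tree with positive link variances, it strictly improves on the estimators of [6] for at least one link, and is no worse for any link (Section IV-A).

3) If the other links are sometimes idle and otherwise have a density, the optimal variance for a link has a bound that does not involve their variances (Section IV-B). In the lossless case, no smooth distribution-free estimator based on moments of bounded order has this property (Section IV-C).

4) If all link variances are positive, the same accuracy is attained without knowledge of the tree (Section V).

The main difficulty is the lower bound. A perturbation of the end-to-end law that preserves all relations like (1) to first order is not evidently produced by perturbing the link laws. We show by complex analysis that it can be reproduced after an arbitrarily small change of the network. Section VI concludes, and the Appendix contains the proofs.

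### C. Implementation Requirements and Scope

The estimator needs the same measurements as [6], and is unaffected by constant offsets of the receiver clocks. It performs one ridge regression per link, in time polynomial in the numbers of probes and nodes.

All guarantees concern a fixed tree as the number of probes grows. We do not bound the number of probes needed to approach the limit, and it may be large. The minimax risk is taken over small Wasserstein neighborhoods of the true link laws, with bounded cost functions. Efficiency in the classical pointwise sense is proved only for the two classes of laws in Theorem 4(ii).

### D. Related Work

For discretized delays, Lo Presti *et al.* [15] gave an algebraic estimator, Liang and Yu [14] a pseudolikelihood estimator, and Lawrence, Michailidis, and Nair [12] studied maximum likelihood. The last authors also treated moment estimators for parametric families, and used probes that meet empty queues to prove identifiability [13]. That idea underlies Theorem 4(i). Bhamidi, Rajagopal, and Roch [2] recovered the tree and link moments from a number of probes polylogarithmic in the size of the tree, for bounded delays with variances bounded below. Their question, the dependence on tree size, is different from ours.

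The use of transform factorizations goes back to Kotlarski [11]. Shih and Hero [18] applied cumulant generating functions to tomography. The closest method to ours is that of Chen, Cao, and Bu [5], who fit finite mixtures to the empirical characteristic function with regularized weights. Their efficiency statement rests on the theory of Carrasco and Florens [4] and concerns a parametric model. Argañaraz and Escanciano [1] construct orthogonal moment conditions for latent moments in a version of the two-receiver model. We know of no published result that identifies and attains the optimal risk for link variances with unrestricted link laws.

The strategy of reaching efficiency through a growing family of restrictions is developed by Newey [16] and, for independence restrictions, by Poirier [17]. Our optimality criterion is that of Hájek [7], in the nonparametric form of Koshevnik and Levit [10]. The proofs borrow the dyadic telescoping of Hyers [8] and the construction of kernels with rapidly decaying transforms used by Ingham [9].

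## II. Delay Trees and Covariance Estimation

### A. Tree Model

The logical tree has node set $V$, root $0$, and a set $R$ of at least two receivers at its leaves. The root has one child, and every other nonleaf node has at least two. Node $k$ has parent $f(k)$ and set of children $d(k)$. Links are named by their lower endpoints, so they are indexed by $U=V\setminus\{0\}$.

We write $j\succeq k$ when $j\in U$ is $k$ or an ancestor of $k$, and $a\vee b$ for the nearest common ancestor of $a$ and $b$. The sets $R(k)=\{a\in R:k\succeq a\}$, $k\in U$, are distinct. The unit vectors of $\mathbb R^R$ are $e_a$, and their sum is $\mathbf 1$.

### B. Delay Model

The link delays $D_k\in[0,\infty]$ are independent, with laws $F=(F_k)$. The value $\infty$ represents loss. The class $\mathcal F$ consists of all $F$ for which

$$\alpha_k=\mathrm P[D_k<\infty]>0,\qquad \mathrm E[D_k^4\mid D_k<\infty]<\infty \qquad (k\in U).$$

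Let $F_k^\circ$ be the law of $D_k$ given $D_k<\infty$, with mean $\bar D_k$ and variance $r_k$. Put $s_k=\sum_{j\succeq k}r_j$. We observe $n$ independent copies $X^{(1)},\dots,X^{(n)}$ of $X=(X_a)_{a\in R}$, where $X_a=\sum_{k\succeq a}D_k$. The target is $r=(r_k)$. The average over probes is denoted by $\mathrm P_n$.

With $W_4$ the Wasserstein distance of order four, define

$$\operatorname{dist}(F,F')=\sum_k\big(|\alpha_k-\alpha'_k|+W_4(F_k^\circ,F_k'^\circ)\big).$$

Convergence in this distance means convergence of the $\alpha_k$, weak convergence of the $F_k^\circ$, and convergence of their fourth moments.

### C. Covariance Estimators

For $a,b\in A\subseteq R$, let $\widehat v^A_{ab}$ be the sample covariance of $X_a,X_b$ over the probes that reach all of $A$. Let $E_A$ be the event that a probe does so, and put $Z_a=X_a-\sum_{k\succeq a}\bar D_k$. Then $\widehat v_{ab}^A=s_{a\vee b}+\mathrm P_n\xi_{ab}^A+o_P(n^{-1/2})$, with influence function

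$$\xi_{ab}^A=\frac{1_{E_A}}{\mathrm P[E_A]}\,(Z_aZ_b-s_{a\vee b}).$$

A **covariance estimator** of $r_k$ has the form $\sum_{a,b}Q_{ab}\widehat v_{ab}^{A(a,b)}$, where $Q$ and $A(\cdot,\cdot)$ are symmetric and

$$\sum_{a,b\in R(j)}Q_{ab}=1_{\{j=k\}}\qquad (j\in U). \tag{2}$$

The weights may depend on the data if they converge in probability to constants. This class contains the link variance estimators of [6].

For each $k$, fix receivers $a,b$ with $a\vee b=k$, taking $a=b=k$ at a leaf. We call them the **pair of $k$**. Put $\widehat s_k=\widehat v_{ab}^{\{a,b\}}$, $\xi_k=\xi_{ab}^{\{a,b\}}$, and $\widehat s_0=\xi_0=0$. Our initial estimator is $\widetilde r_k=\widehat s_k-\widehat s_{f(k)}$, with influence function $\phi_k=\xi_k-\xi_{f(k)}$. By independence,

$$\mathrm E[\phi_k\mid D_j]=1_{\{j=k\}}\,\alpha_k^{-1}1_{\{D_k<\infty\}}\big((D_k-\bar D_k)^2-r_k\big). \tag{3}$$

## III. Minimax Delay-Variance Estimation on General Trees

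### A. Balanced Weights

For $t\in[0,\infty)^R$ put $\tau_k(t)=\sum_{a\in R(k)}t_a$. With the convention $0\cdot\infty=0$,

$$L(t):=\mathrm Ee^{-t\cdot X}=\prod_kL_k(\tau_k(t)),\qquad L_k(u):=\mathrm Ee^{-uD_k}.$$

Let $\Gamma$ be the set of points of $[0,1]^R$ with dyadic rational coordinates. A finitely supported real vector $\mu=(\mu_t)_{t\in\Gamma}$ is **balanced** if

$$\sum_{t:\,\tau_k(t)=u}\mu_t=0\qquad\text{for all }k\in U,\ u>0.$$

For such a vector, $\sum_t\mu_t\log L(t)=0$ for every $F$. Equation (1) is an example.

Put $w_t=e^{-t\cdot X}/L(t)-1$. Let $\mathcal W$ be the closure in $L^2$ of the variables $\mu\cdot w$ with $\mu$ balanced. Define $h_k$ to be $\phi_k$ minus its orthogonal projection on $\mathcal W$, and let $\Sigma=\Sigma(F)$ be the covariance matrix of $h=(h_k)$. Equivalently, for $\lambda\in\mathbb R^U$,

$$\lambda\cdot\Sigma\lambda=\inf_{\mu\text{ balanced}}\mathrm E(\lambda\cdot\phi-\mu\cdot w)^2. \tag{4}$$

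### B. The Estimator

Choose finite sets $\Gamma_n$ increasing to $\Gamma$, of sizes $M_n$, and positive numbers $\gamma_n\to0$, with

$$M_n/\gamma_n=o(n^{1/3}). \tag{5}$$

For example, take the first $\lceil n^{1/8}\rceil$ points of an enumeration of $\Gamma$, and $\gamma_n=n^{-1/8}$.

Let $\widehat L(t)=\mathrm P_ne^{-t\cdot X}$. Form $\widehat w$ and $\widehat\phi$ by replacing the transforms, probabilities, means, and covariances in $w$ and $\phi$ by their empirical values. Let $\widehat\mu_k$ minimize

$$\mathrm P_n(\widehat\phi_k-\mu\cdot\widehat w)^2+\gamma_n\|\mu\|_2^2$$

over the linear space of balanced vectors supported on $\Gamma_n$. The estimator is

$$\widehat r_k=\widetilde r_k-\sum_{t\in\Gamma_n}\widehat\mu_{k,t}\log\widehat L(t). \tag{6}$$

We set $\widehat r=0$ if fewer than two probes reach all receivers.

### C. Optimality Among All Estimators

A **cost function** $\ell$ is nonnegative, bounded, continuous, even, and nondecreasing on $[0,\infty)$. Let $\bar\ell(v)$ be its expectation under the centered Gaussian law of variance $v$. The local risk at $F$ of an estimator $T_n$ of $\lambda\cdot r$ is

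$$\mathcal R_{n,\varepsilon}(T_n)=\sup_{F'\in\mathcal F:\ \operatorname{dist}(F,F')<\varepsilon}\mathrm E_{F'}\,\ell\big(\sqrt n\,(T_n-\lambda\cdot r(F'))\big).$$

*Theorem 1:* Let $F\in\mathcal F$.

(i) We have $\widehat r=r+\mathrm P_nh+o_P(n^{-1/2})$. Hence $\sqrt n(\widehat r-r)$ converges in distribution to a centered Gaussian vector with covariance $\Sigma(F)$.

(ii) For every $\lambda$ and every cost function,

$$\lim_{\varepsilon\downarrow0}\limsup_{n\to\infty}\mathcal R_{n,\varepsilon}(\lambda\cdot\widehat r)\le\bar\ell(\lambda\cdot\Sigma(F)\lambda).$$

*Theorem 2:* Let $F\in\mathcal F$. For every $\lambda$, every cost function, every $\varepsilon>0$, and every sequence of estimators $T_n$,

$$\liminf_{n\to\infty}\mathcal R_{n,\varepsilon}(T_n)\ge\bar\ell(\lambda\cdot\Sigma(F)\lambda).$$

Thus (4) gives the exact local asymptotic minimax risk. The single estimator (6) attains it at every $F\in\mathcal F$, for all linear combinations of link variances. These include the cumulative variances $s_k$.

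## IV. Comparison With Other Estimators

### A. Strict Improvement on Covariance Estimators

*Theorem 3:* Let $F\in\mathcal F$.

(i) Every covariance estimator of $r_j$ has asymptotic variance at least $\Sigma_{jj}$.

(ii) Suppose all link variances are positive. Let $k$ be a nonleaf node whose children are all receivers, and let $a\in d(k)$. For at least one $j\in\{k,a\}$, every covariance estimator of $r_j$ has asymptotic variance strictly greater than $\Sigma_{jj}$.

Every tree has such a node $k$.

### B. Idle Links and Discrete Delays

Call link $j$ a **queueing link** if $F_j^\circ$ consists of an atom at its smallest value and an absolutely continuous part. Let $p_j>0$ be the probability that $D_j$ takes this smallest value.

Given $k$ with pair $a,b$, choose a receiver $c$ with $a\vee c=f(k)$, omitting $c$ if $f(k)=0$. Let $J(k)$ be the set of links other than $k$ on the paths from the root to $a,b,c$. Let $\nu_k$ be the variance of $(D_k-\bar D_k)^2$ under $F_k^\circ$.

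*Theorem 4:* Let $F\in\mathcal F$.

(i) If every link of $J(k)$ is a queueing link, then

$$\Sigma_{kk}\le\frac{\nu_k}{\alpha_k\prod_{j\in J(k)}p_j}.$$

(ii) Suppose that all links are queueing links, or that all $F_j$ have finite support. Suppose also that all $\alpha_j=1$, or that all $\alpha_j<1$. Then $h$ is the efficient influence function at $F$, for the tangent space of absolutely continuous perturbations of the link laws. Thus $\widehat r$ is also efficient in the classical sense [19, Ch. 25].

In the finite case, $\widehat r$ therefore attains the Cramér–Rao bound of the model with known supports, although it does not use the supports.

As an example of (i), take two receivers and no loss. Let each delay be zero with probability $1/2$ and exponential otherwise, as for the waiting time in an M/M/1 queue at load $1/2$. Give the exponential part mean $1$ on the shared link $k$ and mean $10$ on the other two links. Then $r_k=3/4$, $\nu_k=27/4$, and the other link variances are $75$. The estimator of $r_k$ in [6] has asymptotic variance

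$$\tfrac{27}{4}+2\cdot\tfrac34\cdot75+75^2=5744.25,$$

whereas $\Sigma_{kk}\le27$.

### C. Higher Moments

Consider lossless models with all moments finite. A **moment estimator of order $m$** for $r_k$ is a differentiable function of the empirical mixed moments of $X$ of order at most $m$. We require it to return $r_k$ when given the exact moments of any such model.

*Theorem 5:* Fix $k$, $m$, and $F_k$. For $j\ne k$ let $D_j=\sigma Y_j$, where each $Y_j$ has a fixed law of infinite support. Assume no loss and finite moments of all orders. There is $c_m>0$ such that, for all large $\sigma$, every moment estimator of order $m$ for $r_k$ has asymptotic variance at least $c_m\sigma^4$.

If the links $j\neq k$ are also queueing links, Theorem 4(i) bounds $\Sigma_{kk}$ independently of $\sigma$. The gain over moment estimators of any fixed order is therefore unbounded, on every tree and for every link.

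## V. Estimation With Unknown Topology

As in [6], the tree can be inferred by comparing covariances. Write $\widehat v_{ab}=\widehat v_{ab}^{\{a,b\}}$ and form the sets

$$\widehat R_{ab}=\{c\in R:\widehat v_{ac}\ge\widehat v_{ab}-n^{-1/4}\},\qquad a,b\in R.$$

If these are the receiver sets of a tree, compute (6) on that tree, identifying each link by its receiver set. Any link not obtained in this way receives the estimate zero.

*Theorem 6:* Let $F\in\mathcal F$ have all $r_k>0$. The inferred tree is correct with probability tending to one, and both parts of Theorem 1 hold for the resulting estimator. The local risk is still taken over link laws on the true tree.

## VI. Conclusion

For a fixed multicast tree with independent delays of finite fourth moment, we have found the local asymptotic minimax risk of link variance estimation, including the effect of loss. It is attained by correcting a covariance estimator with balanced combinations of empirical log-Laplace transforms. For queueing links, the optimal asymptotic error stays bounded as the neighboring links become more variable with their idle probabilities held fixed. How to choose the transform points so as to realize most of this gain with a moderate number of probes remains open.

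## Appendix: Proofs of Theorems

The letter $K$ denotes constants that may change from line to line.

### Proof of Theorem 1

Let the data come from $F^{(n)}$, where $\operatorname{dist}(F^{(n)},F)\to0$. Population quantities other than $h$ and $\Sigma$ refer to $F^{(n)}$. Fix $\lambda$, and write $\phi=\sum\lambda_k\phi_k$, $\widehat\phi=\sum\lambda_k\widehat\phi_k$, $\widehat\mu=\sum\lambda_k\widehat\mu_k$, $M=M_n$, and $\gamma=\gamma_n$.

The models can be coupled so that the loss indicators converge almost surely and the finite delays converge in $L^4$. Then $\phi$ and each $w_t$ converge in $L^2$ to their versions under $F$. In particular, $\phi^2$ is uniformly integrable. By Chebyshev's inequality, the empirical probabilities, means, and covariances have errors $O_P(n^{-1/2})$. Hence

$$\lambda\cdot(\widetilde r-r)=\mathrm P_n\phi+o_P(n^{-1/2}),\qquad \mathrm P_n(\widehat\phi-\phi)^2=O_P(1/n).$$

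Restrict $w$ to $\Gamma_n$. Since $L(t)\ge L(\mathbf 1)$, we have $|w_t|\le K$. The vector $\Delta=\mathrm P_nw$ therefore satisfies $\|\Delta\|=O_P(\sqrt{M/n})$. Also,

$$\widehat L(t)=L(t)(1+\Delta_t),\qquad \widehat w_t=(w_t-\Delta_t)/(1+\Delta_t).$$

Thus $\|\widehat w-w\|\le K\|\Delta\|$ at every data point, with probability tending to one.

Let $\Pi$ be the orthogonal projection on the balanced vectors in $\mathbb R^{\Gamma_n}$. Put $C=\Pi\,\mathrm E[ww^T]\Pi$ and $z=\Pi\,\mathrm E[w\phi]$. Let $\widehat C,\widehat z$ be their empirical versions formed from $\widehat w,\widehat\phi$. The preceding bounds and Chebyshev's inequality give

$$\|\widehat C-C\|=O_P(M/\sqrt n),\qquad\|\widehat z-z\|=O_P(\sqrt{M/n}).$$

We have $\widehat\mu=(\widehat C+\gamma I)^{-1}\widehat z$. The vector $\mu^*=(C+\gamma I)^{-1}z$ minimizes $\mathrm E(\phi-\mu\cdot w)^2+\gamma\|\mu\|^2$ over balanced vectors on $\Gamma_n$. Comparison with $\mu=0$ gives $\|\mu^*\|\le K\gamma^{-1/2}$. Consequently

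$$\widehat\mu-\mu^*=(\widehat C+\gamma I)^{-1}\big(\widehat z-z-(\widehat C-C)\mu^*\big)=O_P(M\gamma^{-3/2}n^{-1/2}).$$

Since $\widehat\mu$ is balanced,

$$\sum_t\widehat\mu_t\log\widehat L(t)=\sum_t\widehat\mu_t\log(1+\Delta_t)=\mu^*\cdot\Delta+O_P\big(\|\widehat\mu-\mu^*\|\|\Delta\|+\|\widehat\mu\|\|\Delta\|^2\big).$$

The remainder is $O_P((M/\gamma)^{3/2}/n)$, which is $o_P(n^{-1/2})$ by (5). With $h^{(n)}=\phi-\mu^*\cdot w$, we obtain

$$\lambda\cdot(\widehat r-r)=\mathrm P_nh^{(n)}+o_P(n^{-1/2}). \tag{7}$$

Any fixed balanced $\mu$ is eventually supported on $\Gamma_n$, and then $\mathrm E(h^{(n)})^2\le\mathrm E(\phi-\mu\cdot w)^2+\gamma\|\mu\|^2$. By (4),

$$\limsup_n\mathrm E(h^{(n)})^2\le\lambda\cdot\Sigma\lambda. \tag{8}$$

(i) Take $F^{(n)}=F$. Then $h^{(n)}-\lambda\cdot h$ lies in $\mathcal W$ and is orthogonal to $\lambda\cdot h$. By (8) it tends to zero in $L^2$, so (7) gives the claim.

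(ii) We have $|\mu^*\cdot w|\le K\sqrt{M/\gamma}=o(\sqrt n)$. Together with uniform integrability of $\phi^2$, this gives the Lindeberg condition for $h^{(n)}$. By (7) and (8), every subsequence has a further subsequence along which $\sqrt n\,\lambda\cdot(\widehat r-r)$ has a centered Gaussian limit of variance at most $\lambda\cdot\Sigma\lambda$. The upper limit of the expected cost is therefore at most $\bar\ell(\lambda\cdot\Sigma\lambda)$ along every sequence $F^{(n)}\to F$. If (ii) failed, a diagonal choice would give a sequence violating this bound. ∎

### Proof of Theorem 2

Shifting link delays by constants does not change $r$, $\phi$, or $w$. In this proof and the next two, we therefore assume that the support of each $F_k$ starts at $0$. The models constructed below can be shifted back.

Fix a square-integrable function $g=g(X)$ of mean zero that is orthogonal to $\mathcal W$. Put

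$$S(t)=\mathrm E[ge^{-t\cdot X}],\qquad B(t)=S(t)/L(t)=\mathrm E[gw_t].$$

The **face** of $A\subseteq R$ is the set of $t\geq 0$ whose positive coordinates are exactly those in $A$. On it, $S$ and $L$ are expectations over $E_A$. Let $H=\{u\in\mathbb C:\operatorname{Re}u>0\}$. A function has **bounded type** if it is a quotient of two bounded analytic functions on $H$.

Lemma 1 splits $B$ into link terms. Lemma 2 shows that smoothing turns these terms into transforms of functions. Lemma 3 builds a parametric submodel from those functions.

*Lemma 1:* There are functions $\beta_k$ on $[0,\infty)$, with $\beta_k(0)=0$, such that

$$B(t)=\sum_k\beta_k(\tau_k(t)),\qquad t\in[0,\infty)^R. \tag{9}$$

On $(0,\infty)$, each $\beta_k$ is real analytic, extends to a function of bounded type, and satisfies $\log^+|\beta_k(x)|=o(x)$ as $x\to\infty$. The limit $\beta_k(0+)$ exists, and is zero if no link has loss. Finally,

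$$\mathrm E[g\xi_{ab}^A]=\sum_{j\succeq a\vee b}\beta_j''(0+),\qquad \mathrm E[g\phi_k]=\beta_k''(0+). \tag{10}$$

*Proof:* The functional $\mu\mapsto\sum\mu_tB(t)$ vanishes on balanced vectors. It therefore factors through the linear map $\mu\mapsto(\sum_{t:\tau_k(t)=u}\mu_t)_{k,u>0}$. This gives functions $\beta_k^0$, vanishing at zero, that satisfy (9) on $\Gamma$. We must show that they are regular.

Fix $k$ with pair $a,b$. Put $\beta=\sum_{j\succeq k}\beta_j^0$ and

$$C(u,v)=B(ue_a+ve_b)-B(ue_a)-B(ve_b),\qquad u,v>0.$$

For dyadic $u,v\le1/2$, we have $C(u,v)=\beta(u+v)-\beta(u)-\beta(v)$.

By Cauchy–Schwarz and the fourth-moment assumption, $|g|\sum_{c\in A}X_c^2$ is integrable on each $E_A$. Hence $C$ has a twice continuously differentiable extension to the closed quadrant, and

$$C(u,v)=-\kappa+c_1u+c_2v+O(u^2+v^2).$$

For small dyadic arguments, $C(u,v)+C(u+v,v')=C(v,v')+C(u,v+v')$. The linear terms of the two sides differ by $c_1u-c_2v'$, so $c_1=c_2=0$.

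Put $\psi(u)=C(u,u)+\kappa$. Let $\Lambda(u)$ be $L(ue_a+ue_b)L(ue_a)L(ue_b)$, normalized so that $\Lambda(0+)=1$. This is the transform of a finite random variable $Y\ge0$ with finite mean and with $0$ in its support.

The product $\psi\Lambda$ is the transform of a finite signed measure with finite absolute second moment. It is $O(x^2)$ as $x\downarrow0$, so that measure has zero mass and zero first moment. Hence $|\psi(u)\Lambda(u)|\le K|u|^2$ on $H$. Define

$$\Psi(u)=\sum_{l\ge1}2^{l-1}\psi(2^{-l}u),\qquad\Lambda_\infty(u)=\prod_{l\ge1}\Lambda(2^{-l}u).$$

The function $\Lambda_\infty$ is the transform of $\sum2^{-l}Y_l$, for independent copies $Y_l$ of $Y$. Multiplying term by term shows that $\Psi\Lambda_\infty$ is analytic on $H$ and bounded by $K|u|^2$. Dividing both $\Psi\Lambda_\infty$ and $\Lambda_\infty$ by $(1+u)^2$ shows that $\Psi$ has bounded type, with no poles on the positive axis.

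Since $\Lambda$ is nonincreasing on that axis, $|\Psi(x)|\le Kx^2/\Lambda(x)$. Moreover, $-\log\Lambda(x)=o(x)$ because $0$ is in the support of $Y$.

For dyadic $u\in(0,1]$, the series for $\Psi$ telescopes to give

$$\beta(u)-\kappa-\Psi(u)=\lim_{m\to\infty}2^m\big(\beta(2^{-m}u)-\kappa\big).$$

The right side is additive in $u$, because $2^m(C(2^{-m}u,2^{-m}v)+\kappa)\to0$. It thus equals $\kappa'u$ for a constant $\kappa'$.

Set $\bar\beta_k(u)=\kappa+\kappa'u+\Psi(u)$ for $u>0$, with $\bar\beta_k(0)=0$ and $\bar\beta_0\equiv0$. Put $\beta_k=\bar\beta_k-\bar\beta_{f(k)}$. Then (9) holds for dyadic $t$ with $\sum t_a\le1$, and on every face by continuity and analyticity. Without loss, $B$ is continuous at the origin, so $\kappa=0$.

On the face of $A\ni a,b$, equation (9) gives $\partial_a\partial_bB=\sum_{j\succeq a\vee b}\beta_j''(\tau_j(t))$. Replacing $X$ by $Z$ in the exponents of $S/L$ shows that the left side tends to $\mathrm E[g\xi^A_{ab}]$ as $t\to0$. Taking $A$ to be the pair of each node shows that the limits $\beta_j''(0+)$ exist, and (10) follows. ∎

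We next use two standard consequences of Nevanlinna's factorization [3, Ch. 1].

(N1) If $\Theta\not\equiv0$ has bounded type and $x>0$, then $\int\big|\log|\Theta(x+\mathrm iy)|\big|\,(1+y^2)^{-1}dy<\infty$.

(N2) Let $\Theta$ be analytic and of bounded type on $H$, with $\log^+|\Theta(x)|=o(x)$ as $x\to\infty$. If $\Theta$ is bounded on a line $\operatorname{Re}u=x_0>0$, then it is bounded for $\operatorname{Re}u\ge x_0$.

*Lemma 2:* For each $\varepsilon\in(0,1)$ there is a probability law on $[0,\varepsilon]$, with $0$ in its support and with transform $G_0$, that has the following property. Put

$$G(u)=(1-\varepsilon)(1+\varepsilon u)^{-2}G_0(u).$$

For every $k$, the function $\beta_kL_kG$ on $(0,\infty)$ is the Laplace transform of a real function $\vartheta_k$ on $[0,\infty)$, with $|\vartheta_k(x)|\le K_\delta e^{\delta x}$ for every $\delta>0$.

*Proof:* Put $\Theta_k=\beta_kL_k$. No two of the linear forms $\tau_j$ are proportional. Hence there is a real vector $v$ with $\tau_k(v)=0$ and $\tau_j(v)\ne0$ for all $j\ne k$. Continue (9) meromorphically to $H^R$, and evaluate it at $t=u\mathbf 1/\#R(k)+\mathrm i\theta v$ with $\theta$ real. This gives

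$$\Theta_k(u)=\frac{S(t)}{\prod_{j\ne k}L_j(\tau_j(t))}-L_k(u)\sum_{j\ne k}\beta_j(\tau_j(t)). \tag{11}$$

For any given $u$, all but countably many $\theta$ avoid the zeros of the $L_j$ and the poles of the $\beta_j$, $j\ne k$. Thus $\Theta_k$ is analytic on $H$.

Fix $x>0$ and put

$$W(y)=\sum_{j\ne k}\big(\log^+|\beta_j|-\log|L_j|\big)\big(x\,\#R(j)/\#R(k)+\mathrm iy\big).$$

This function is nonnegative, and $\int W(y)(1+y^2)^{-1}dy<\infty$ by (N1). Take $\log^+$ of the modulus in (11), use $|S|\le\mathrm E|g|$ and $|L_k|\le1$, and average over $\theta\in[0,2^m]$. The result is

$$\sup_{|y|\le2^m}\log^+|\Theta_k(x+\mathrm iy)|\le K+K2^{-m}\int_{|y|\le K2^m}W(y)\,dy=:\omega_m(k,x).$$

Interchanging sum and integral shows that $\sum_{m\ge1}2^{-m}\omega_m(k,x)<\infty$.

There are positive integers $\omega_m$ with $\sum2^{-m}\omega_m<\infty$ that eventually dominate each sequence $\omega_m(k,1/p)$, for $k\in U$ and $p\in\mathbb N$. To obtain them, add sufficiently late tails of these countably many sequences and round up.

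For each $m\ge m_0$, take $\omega_m$ uniform variables on $[0,12\cdot2^{-m}]$, all independent. Let $G_0$ be the transform of their total, with $m_0$ so large that the total is at most $\varepsilon$. The transform of a uniform variable on $[0,l]$ has modulus at most $2/(l|u|)$ on $H$. Therefore

$$|G_0(x+\mathrm iy)|\le3^{-\omega_m}\qquad(2^{m-1}\le|y|\le2^m,\ m\ge m_0).$$

So $\Theta_kG_0$ is bounded on each line $\operatorname{Re}u=1/p$, and by (N2) also to its right. Hence $\Theta_kG=O(|u|^{-2})$ on each of these half-planes. Laplace inversion gives $\vartheta_k$, supported on $[0,\infty)$, with $|\vartheta_k(x)|\le K_pe^{x/p}$. ∎

Given $F'\in\mathcal F$ and bounded functions $y_k$ with $\int y_k\,dF_k'=0$, the laws $(1+\theta y_k)F_k'$ for small $|\theta|$ form a **linear submodel** through $F'$. The likelihood ratio of $X$ is a polynomial in $\theta$ with bounded coefficients. The submodel is therefore differentiable in quadratic mean, with score $\mathrm E[\sum y_k(D_k)\mid X]$ at $\theta=0$. Let $\mathcal I$ be its Fisher information there, and let $\dot r$ be the derivative of $r$.

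*Lemma 3:* For every $\eta>0$ there is a linear submodel through some $F'\in\mathcal F$ with

$$\operatorname{dist}(F,F')<\eta,\qquad\mathcal I\le\mathrm Eg^2+\eta,\qquad\max_k|\dot r_k-\mathrm E[g\phi_k]|<\eta,$$

where both expectations are under $F$.

*Proof:* We modify $F$ three times, each time by an arbitrarily small amount. We use the fact that a finite signed measure on $[0,\infty]^R$ is determined by the integrals of $e^{-t\cdot x}$, $t\in[0,\infty)^R$. This follows from the Stone–Weierstrass theorem.

*Step 1: smoothing.* Add to each link an independent delay with transform $G$ on $(0,\infty)$. This delay is infinite with probability $\varepsilon$. The new model $F^1$ is at distance $O(\varepsilon)$ from $F$. It has $\alpha_k^1<1$, and its finite delays have densities positive on $(0,\infty)$.

Let $X^1$ be its end-to-end delays, $L^1$ their transform, and $g^1(X^1)=\mathrm E[g(X)\mid X^1]$. Then

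$$\mathrm E(g^1)^2\le\mathrm Eg^2,\qquad\mathrm E[g^1e^{-t\cdot X^1}]=L^1(t)B(t). \tag{12}$$

*Step 2: tilting.* Represent link $k$ of $F^1$ by a finite delay $D_k^\circ$ and an independent success indicator $\chi_k$. Let $X^\circ$ be the vector of path sums of the $D_k^\circ$. Its law is that of $X^1$ given reception by all receivers. With $\kappa_k=\beta_k(0+)$, the variable

$$\widetilde g=g^1(X^\circ)-\sum_k\kappa_k+\sum_k\kappa_k\frac{\chi_k-\alpha_k^1}{1-\alpha_k^1}$$

is therefore square integrable.

For $\delta\ge0$, reweight the probability measure by the density $\rho_\delta\propto e^{-\delta\mathbf 1\cdot X^\circ}$. This preserves independence and the laws of the $\chi_k$. It tilts $D_k^\circ$ by $e^{-\delta_kD_k^\circ}$, where $\delta_k=\delta\,\#R(k)$. Mark the resulting model by a superscript $[\delta]$. It converges to $F^1$ as $\delta\downarrow0$.

We have $e^{-t\cdot X^1}=e^{-t\cdot X^\circ}\prod_{k:\tau_k(t)>0}\chi_k$. Applying (12) on the face of $R$ gives

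$$\mathrm E^{[\delta]}[\widetilde ge^{-t\cdot X^1}]=L^{[\delta]}(t)\sum_k\big(\beta_k(\tau_k(t)+\delta_k)-\kappa_k1_{\{\tau_k(t)=0\}}\big) \tag{13}$$

for $\delta>0$ and all $t\ge0$. Letting $\delta\downarrow0$ and comparing with (12) shows that $\mathrm E[\widetilde g\mid X^1]=g^1$.

Fix $\delta>0$. By Lemma 2, the function

$$\big(\beta_k(u+\delta_k)-\beta_k(\delta_k)+\kappa_k\big)L_k^{[\delta]}(u),\qquad u>0, \tag{14}$$

is the transform of a linear combination of $e^{-\delta_kx}\vartheta_k(x)\,dx$ and the finite part of $F_k^{[\delta]}$. This signed measure has finite absolute moments of all orders. Add a mass at $\infty$ to make its total mass zero. Since $F_k^{[\delta]}$ has a positive density and an atom at $\infty$, the result equals $y_kF_k^{[\delta]}$ for an integrable $y_k$ of mean zero.

Comparing transforms by means of (13) gives

$$\mathrm E^{[\delta]}\Big[\sum_ky_k\,\Big|\,X^1\Big]=\mathrm E^{[\delta]}[\widetilde g\mid X^1]-\mathrm E^{[\delta]}\widetilde g.$$

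The second moment $\mathcal I_\delta$ of this variable is at most

$$\mathrm E\big[(\mathrm E[\rho_\delta\widetilde g\mid X^1])^2/\mathrm E[\rho_\delta\mid X^1]\big].$$

As $\delta\downarrow0$, we have $\rho_\delta\to1$ boundedly, and the integrand is at most $K\,\mathrm E[\widetilde g^2\mid X^1]$. Dominated convergence gives $\limsup\mathcal I_\delta\le\mathrm Eg^2$.

Since $r_k=(\log L_k)''(0+)$, formula (14) shows that the derivative of $r_k$ in the direction $y_kF_k^{[\delta]}$ is $\beta_k''(\delta_k)$. By (10), this tends to $\mathrm E[g\phi_k]$.

*Step 3: making the scores bounded.* Fix a small $\delta$, and take all expectations under $F^{[\delta]}$. For $\zeta>0$ put

$$F_k'\propto(1+\zeta|y_k|)F_k^{[\delta]},\qquad y_k'=\frac{y_k}{1+\zeta|y_k|}.$$

The $y_k'$ are bounded and have mean zero under $F'$, so they define a linear submodel. As $\zeta\downarrow0$, we have $F'\to F^{[\delta]}$. Also $\dot r_k\to\beta_k''(\delta_k)$, because $r_k$ is a smooth function of the moments of orders $0,1,2$ of the finite part of the law.

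Let $\rho=\prod_j(1+\zeta|y_j|)$, and let $\rho_{-k}$ omit the factor $j=k$. Since $\mathrm E\rho\ge1$,

$$\mathcal I\le\mathrm E\bigg[\frac{\big(\mathrm E[\sum_ky_k\rho_{-k}\mid X^1]\big)^2}{\mathrm E[\rho\mid X^1]}\bigg].$$

Write $y_k\rho_{-k}=y_k+y_k(\rho_{-k}-1)$. The triangle inequality, the bound $\rho\ge1$, and conditional Cauchy–Schwarz give

$$\sqrt{\mathcal I}\le\sqrt{\mathcal I_\delta}+\sum_k\Big(\mathrm E\big[y_k^2(\rho_{-k}-1)^2/\rho\big]\Big)^{1/2}.$$

By independence, the $k$th expectation is at most

$$\mathrm E\Big[\frac{y_k^2}{1+\zeta|y_k|}\Big]\,\mathrm E[\rho_{-k}-1]\le K\,\mathrm E\Big[\frac{\zeta y_k^2}{1+\zeta|y_k|}\Big].$$

This tends to zero, since the last integrand is dominated by $|y_k|$. Choosing $\varepsilon$, then $\delta$, then $\zeta$ small proves the lemma. ∎

We can now prove the theorem. Put $g=\lambda\cdot h$ and $v=\lambda\cdot\Sigma\lambda$, so that $\mathrm Eg^2=\mathrm E[g\,\lambda\cdot\phi]=v$. The case $v=0$ is trivial. Otherwise, Lemma 3 supplies linear submodels inside any given neighborhood of $F$, with $\mathcal I\le v+\eta$ and $|\lambda\cdot\dot r-v|\le\|\lambda\|_1\eta$. By (3) under $F'$, the number $\lambda\cdot\dot r$ is the covariance of the score with $\lambda\cdot\phi$. Hence $\mathcal I>0$ for small $\eta$.

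The local asymptotic minimax theorem [19, Thm. 8.11] applies to a model that is differentiable in quadratic mean with positive information, and to a differentiable target. It bounds the lower limit of the maximal risk, over any neighborhood of $\theta=0$, from below by $\bar\ell((\lambda\cdot\dot r)^2/\mathcal I)$. Since $\bar\ell$ is continuous and nondecreasing, letting $\eta\downarrow0$ gives the result. ∎

### Proof of Theorem 3

(i) Let $\pi_j=\sum Q_{bc}\xi_{bc}^{A(b,c)}$ be the influence function of a covariance estimator of $r_j$. Apply (10) with $g=h_j$, and use (2). This gives $\mathrm E[h_j\pi_j]=\mathrm E[h_j\phi_j]=\Sigma_{jj}$. Hence

$$\mathrm E\pi_j^2=\Sigma_{jj}+\mathrm E(\pi_j-h_j)^2.$$

(ii) Suppose that $\pi_k=h_k$ and $\pi_a=h_a$ for some covariance estimators. Then Lemma 1 applies to every linear combination $g$ of $\pi_k$ and $\pi_a$. On $E_R$, such a $g$ equals $\sum\widetilde Q_{bc}Z_bZ_c$ plus a constant. For a single estimator, $\widetilde Q_{bc}=Q_{bc}/\mathrm P[E_{A(b,c)}]$.

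For $t$ on the face of $R$, $B(t)$ is the mean of $g$ after reweighting by $e^{-t\cdot X}$. The link delays are then independent with means $m_j(\tau_j(t))$, where $m_j=-(\log L_j)'$. By (9), it follows that

$$\Phi(t)=\sum_{j\ne l}q_{jl}\,m_j(\tau_j(t))\,m_l(\tau_l(t)),\qquad q_{jl}=\sum_{b\in R(j),\,c\in R(l)}\widetilde Q_{bc},$$

is a sum of smooth functions that each depend on a single $\tau_j(t)$.

We have $m_j'<0$ because $r_j>0$. Moreover, $m_j$ and all its derivatives tend to zero at infinity. Indeed, they are cumulants of the tilted law, up to sign, and its moments tend to zero because $0$ is in the support.

Suppose first that $k$ has at least three children, and take $g=\pi_k$. For distinct children $b,c,c'$, the operator $\partial_b(\partial_c-\partial_{c'})$ annihilates every function of a single $\tau_j$, and hence $\Phi$. Send all coordinates except $t_b,t_c$ to infinity. What remains is $\widetilde Q_{bc}\,m_b'(t_b)m_c'(t_c)=0$. Thus $Q_{bc}=0$ for all distinct children. But (2) requires $Q_{bb}=0$ for all $b\in R(k)$ and $\sum_{b,c\in R(k)}Q_{bc}=1$, a contradiction.

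Suppose now that $d(k)=\{a,b\}$. By (2), the triple $(Q_{aa},Q_{ab},Q_{bb})$ is $(0,\frac12,0)$ for $\pi_k$ and $(1,-\frac12,0)$ for $\pi_a$. Choose $g$ with $\widetilde Q_{aa}=1$ and $\widetilde Q_{ab}=\widetilde Q_{bb}=0$. Then $q_{ka}=1$ and $q_{kb}=q_{ab}=0$.

The operator $\partial_a\partial_b(\partial_a-\partial_b)$ annihilates $\Phi$. Sending any other coordinates to infinity leaves

$$\partial_a\big[m_k'(t_a+t_b)\,m_a'(t_a)\big]=0.$$

The product in brackets is positive and tends to zero as $t_a\to\infty$, again a contradiction. ∎

### Proof of Theorem 4

Let $g$ be as in Lemma 1. Fix $k$, and let $A=\{a,b,c\}$ be as in Section IV-B. Put

$$\mathcal D=\partial_a(\partial_b-\partial_c),\qquad v=e_a-e_b+e_c,$$

omitting the terms in $c$ if $f(k)=0$. By (9), $\mathcal DB(t)=\beta_k''(\tau_k(t))$ on the face of $A$. Also $\tau_k(v)=0$, and $\tau_j(v)=\pm1$ for $j\in J(k)$.

(i) Let $I$ be the event that $D_k<\infty$ and $D_j=0$ for all $j\in J(k)$. The variable $v\cdot X$ vanishes on $I$, and its law on $E_A\setminus I$ is absolutely continuous.

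Evaluate $S$, $L$, and their derivatives at $t+\mathrm i\theta v$, and let $\theta\to\infty$. By the Riemann–Lebesgue lemma, only the contributions of $I$ survive. The limit of $L$ is positive, and $\tau_k$ does not depend on $\theta$. Since $t\cdot X=\tau_k(t)D_k$ on $I$, the analytic continuation of the identity for $\mathcal DB$ yields

$$\beta_k''(u)=\frac{d^2}{du^2}\,\frac{\mathrm E[ge^{-uD_k}\mid I]}{\mathrm E[e^{-uD_k}\mid I]},\qquad u>0. \tag{15}$$

Take $g=h_k$ and let $u\downarrow0$. By (10) and Cauchy–Schwarz,

$$\Sigma_{kk}=\mathrm E\big[h_k\big((D_k-\bar D_k)^2-r_k\big)\mid I\big]\le\sqrt{\Sigma_{kk}\,\nu_k/\mathrm P[I]}.$$

Since $\mathrm P[I]=\alpha_k\prod_{j\in J(k)}p_j$, the bound follows.

(ii) We first show that (15) also holds for finite supports. Now let $I$ be the event that $D_k<\infty$ and that each $D_j$, $j\in J(k)$, takes the finite value in its support minimizing $\tau_j(v)D_j$.

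The restriction of $B$ to the face of $A$ extends real analytically to $\mathbb R^A$, so $\mathcal DB$ is constant on lines parallel to $v$. Evaluate at $t+\theta v$, and multiply $S$ and $L$ by the constant $\exp(\theta\min_{E_A}v\cdot X)$. As $\theta\to\infty$, only $I$ contributes. The factors from the fixed delays on $J(k)$ cancel in the quotient, and (15) follows.

In either case, set $y_k(x)=\mathrm E[g\mid I,D_k=x]-\mathrm E[g\mid I]$ for finite $x$, and $y_k(\infty)=0$. This function is centered and lies in $L^2(F_k)$. Integrating (15) gives

$$\beta_k(u)=\mathrm E[y_k(D_k)e^{-uD_k}]/L_k(u)+\beta_k(0+)+c_ku,\qquad u>0,$$

for a constant $c_k$. Without loss, $\beta_k(0+)=0$. If $\alpha_k<1$, absorb this constant by adding $\beta_k(0+)(1_{\{x<\infty\}}-\alpha_k)/(1-\alpha_k)$ to $y_k$.

Let $g'=g-\mathrm E[\sum y_k(D_k)\mid X]$. Then $\mathrm E[g'e^{-t\cdot X}]/L(t)$ is linear in $t$. It is bounded, since $L(t)\ge\mathrm P[X=0]>0$, so it vanishes. Hence $g'=0$, and each $h_j$ lies in the tangent space.

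Finally, $\mathrm E[w_t\mid D_j]=e^{-\tau_j(t)D_j}/L_j(\tau_j(t))-1$. Thus $\mathrm E[\mu\cdot w\mid D_j]=0$ for balanced $\mu$, and $h$ satisfies (3). So $h$ is a gradient of $r$. A gradient in the tangent space is the efficient influence function. ∎

### Proof of Theorem 5

By the delta method, the asymptotic variance is $\mathrm E\pi(X)^2$ for a centered polynomial $\pi$ of degree at most $m$. Put $Y=\sum_{j\ne k}Y_j1_{R(j)}$, where $1_{R(j)}$ is an indicator vector. Differentiating the requirement on exact moments along $(1-\theta)F_k+\theta\delta_x$ gives

$$\mathrm E\,\pi(\sigma Y+x1_{R(k)})=(x-\bar D_k)^2-r_k,\qquad x\ge0.$$

Let $\pi_\sigma(z)=\sigma^{-2}\pi(\sigma z)$. The coefficient of $x^2$ in $\mathrm E\,\pi_\sigma(Y+x1_{R(k)})$ equals one. This coefficient is a fixed linear functional of $\pi_\sigma$, so the coefficient vector of $\pi_\sigma$ is bounded away from zero.

The vectors $1_{R(j)}$, $j\ne k$, span $\mathbb R^R$. If $k$ is a leaf, this uses $1_{R(f(k))}$ together with the other leaves. Since each $Y_j$ has infinite support, no nonzero polynomial vanishes almost surely at $Y$. Thus $P\mapsto\mathrm EP(Y)^2$ is positive definite on polynomials of degree at most $m$.

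The quadratic forms $P\mapsto\mathrm EP(X/\sigma)^2$ converge to this form as $\sigma\to\infty$. For large $\sigma$, it follows that $\mathrm E\pi(X)^2=\sigma^4\,\mathrm E\pi_\sigma(X/\sigma)^2\ge c_m\sigma^4$. ∎

### Proof of Theorem 6

If $c\in R(a\vee b)$, then $s_{a\vee c}\ge s_{a\vee b}$. Otherwise, $s_{a\vee c}\le s_{a\vee b}-r_{a\vee b}$. Along any sequence $F^{(n)}\to F$, the link variances are eventually bounded away from zero, and the sample covariances have errors $O_P(n^{-1/2})$.

With probability tending to one, therefore, $\widehat R_{ab}=R(a\vee b)$ for all $a,b$. These sets determine the tree, and on this event the estimator coincides with (6). The proof of Theorem 1 now applies. ∎
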